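# A Short Proof That Randomized Linear Programming Bid Prices Are Unbiased

Claude

*Autonomous unpublished manuscript*

*The randomized linear programming (RLP) method computes network bid prices by averaging dual prices over simulated demands. Talluri and van Ryzin (1999) gave two conditions for this average to be an unbiased estimator of the gradient of the expected perfect information revenue. We give a short proof of their theorem that uses only linear programming duality and bounded convergence. Read literally, the theorem is false, and we prove it with two assumptions that the original argument uses tacitly: the rank condition on capacity includes the slack columns, and the continuity condition on demand applies to all nonzero linear combinations of demands. Examples show that neither amendment can be omitted. We also show that the amended rank condition is the weakest that works for all fares, and that the two properties on which our proof rests hold in every instance for which the original statement is true.*

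In a bid price control, a request for an itinerary is accepted when its fare covers the estimated marginal value of the seats it needs. The RLP method, considered by SMITH and PENN (1988) and analyzed by TALLURI and VAN RYZIN (1999), estimates these marginal values by simulation. Its justification is a theorem that identifies the mean of a random dual price with the gradient of an expected revenue. This paper is about the proof of that theorem.

## 1. INTRODUCTION AND OVERVIEW

We use the notation of Talluri and van Ryzin (1999) but drop the time index, which plays no role here. The network has $m$ legs and $n$ itineraries, and superscripts index components. Column $A^j$ of the $0$–$1$ matrix $A$ is nonzero and marks the legs of itinerary $j$. The columns of the $m\times m$ identity matrix $I$ are $e^1,\dots,e^m$. The fare vector is $r$, the current capacity is $x\ge0$, and the demand to come is a random vector $Y\ge0$.

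For a capacity vector $z\ge0$, the perfect information revenue is

$$v(z,Y)=\max\{r^{\mathrm T}y:\ Ay\le z,\ 0\le y\le Y\}. \tag{1}$$

It lies between $0$ and $\max_j|r^j|\sum_i z^i$, so its expectation is finite. Let $\mu(x,Y)$ be any optimal vector of dual prices for the capacity constraints when $z=x$. The RLP method averages $\mu(x,Y)$ over independent samples of $Y$. Theorem 1 of Talluri and van Ryzin states that, under a rank condition on $x$ and a continuity condition on $Y$, the gradient $\nabla_xEv(x,Y)$ exists and

$$\nabla_xEv(x,Y)=E\nabla_xv(x,Y)=E\mu(x,Y). \tag{2}$$

### 1.1 Earlier Approaches

The original proof, the only one we know for this theorem, has four lemmas. It shows that $\mu(x,Y)$ is unique by perturbing a piecewise linear Lagrangian along feasible directions, sorting the itineraries by reduced fare, and applying Farkas' lemma. It then uses the theorem that a unique subgradient is a gradient, a separate Lipschitz estimate, and an interchange lemma of GLASSERMAN (1994).

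Identities like Eq. 2 have a longer history in stochastic programming. BERTSEKAS (1973) relates the differentiability of an expected convex function to that of its sample functions. HARRISON and VAN MIEGHEM (1999) and VAN MIEGHEM and RUDI (2002) use expected dual prices as marginal values of capacity in closely related investment models.

The argument closest to ours is the classical one for a linear program whose entire right-hand side has a density (see KALL (1976) and Chapter 2 of SHAPIRO, DENTCHEVA, and RUSZCZYŃSKI (2009)). Two dual vertices tie only on a hyperplane, so almost surely just one is optimal. That argument alone does not give Eq. 2 at a prescribed capacity. In the right-hand side $(x,Y)$ the block $x$ is fixed, and vertices that differ only in their capacity prices can tie for every $Y$.

### 1.2 Pricing Demand First

Our approach is to keep the dual prices $\lambda$ of the demand constraints $y\le Y$, which the Lagrangian eliminates. The classical tie argument does apply to $\lambda$. Once $\lambda$ is known, complementary slackness is a system of linear equations for $\mu$, and the rank condition says that this system has at most one solution. The second step adapts the textbook proof that a nondegenerate primal optimum has a unique dual. Both ingredients are standard; our contribution is to combine them in this order. No perturbation analysis, Farkas argument, or subdifferential calculus is then needed.

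Section 2 gives the proof, followed by two counterexamples to the literal statement of the original theorem. Section 3 shows that the proof gives up no generality, and Section 4 concludes.

## 2. UNBIASEDNESS OF THE RLP ESTIMATOR

We work under the following conditions.

CONDITION 1. *If $x$ is a nonnegative combination of a set of columns of $[A\ \ I]$, then that set has rank $m$.*

CONDITION 2. *For every nonzero $c\in R^n$, the function $t\mapsto P(c^{\mathrm T}Y\le t)$ is continuous.*

Because $x=\sum_i x^ie^i$, Condition 1 implies that every component of $x$ is positive, which we write as $x>0$.

The original Condition 1 allows coefficients of either sign but mentions only the columns of $A$. The original Condition 2 mentions only the individual demands $Y^j$. Section 2.2 shows that each omission makes the theorem false, and the original proof relies on what is omitted. Its Lemma 3 treats every direction as feasible, although the constraints $\mu\ge0$, which correspond to the slack columns, may bind. Its Lemma 4 assumes that a nontrivial linear equation in $Y$ has probability zero.

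In the usual models, the original conditions imply ours. If every leg is also sold as a single-leg itinerary, then the columns of $I$ are among those of $A$, and the original Condition 1 implies Condition 1. If the $Y^j$ are independent with continuous distributions, then Condition 2 follows by choosing $j$ with $c^j\ne0$ and conditioning on the other demands. Condition 2 also holds for correlated demands with a joint density, because hyperplanes have measure zero.

### 2.1 Proof of the Gradient Formula

We use two textbook facts about linear programs (BERTSIMAS and TSITSIKLIS (1997), Chapters 2 and 4). The dual feasible set of Eq. 1 is

$$D=\{(\mu,\lambda)\ge0:\ A^{\mathrm T}\mu+\lambda\ge r\}.$$

Its set of vertices $V$ is finite and depends on neither $z$ nor $Y$. The first fact is strong duality, with the dual optimum attained at a vertex:

$$v(z,Y)=\min_{(\mu,\lambda)\in D}\,(\mu^{\mathrm T}z+\lambda^{\mathrm T}Y)=\min_{(\mu,\lambda)\in V}\,(\mu^{\mathrm T}z+\lambda^{\mathrm T}Y). \tag{3}$$

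Call a point of $D$ *optimal* if it attains this minimum at $z=x$. The second fact is complementary slackness. If $y$ solves Eq. 1 at $z=x$ and $s=x-Ay$, then every optimal $(\mu,\lambda)$ satisfies

$$\mu^{\mathrm T}A^j=r^j-\lambda^j\ \text{ if } y^j>0,\qquad \mu^{\mathrm T}e^i=0\ \text{ if } s^i>0. \tag{4}$$

LEMMA 1. *Under Conditions 1 and 2, with probability one exactly one vertex is optimal.*

*Proof.* If two vertices $(\mu_1,\lambda_1)$ and $(\mu_2,\lambda_2)$ are both optimal, then $(\lambda_1-\lambda_2)^{\mathrm T}Y=(\mu_2-\mu_1)^{\mathrm T}x$. When $\lambda_1\ne\lambda_2$, this has probability zero by Condition 2. There are finitely many pairs, so almost surely all optimal vertices have the same $\lambda$.

Now fix a solution $y$ of Eq. 1 at $z=x$. Since $x=Ay+s$, the columns appearing in Eq. 4 have rank $m$ by Condition 1. Thus Eq. 4 determines $\mu$ from $\lambda$, and the optimal vertices also have the same $\mu$. □

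THEOREM 1. *Under Conditions 1 and 2, with probability one $\mu(x,Y)$ is unique and equals $\nabla_xv(x,Y)$. Moreover, $Ev(\cdot,Y)$ is differentiable at $x$, and Eq. 2 holds.*

*Proof.* Let $(\mu_*,\lambda_*)$ be the random vertex given by Lemma 1. It is measurable, since it is selected by finitely many linear inequalities in $Y$. It is strictly better at $x$ than the finitely many other vertices, so it still attains the minimum in Eq. 3 near $x$. Hence, almost surely,

$$v(x+h,Y)-v(x,Y)=\mu_*^{\mathrm T}h\quad\text{for all sufficiently small } h\in R^m, \tag{5}$$

and $\nabla_xv(x,Y)=\mu_*$. For any optimal $(\mu,\lambda)\in D$, Eq. 3 bounds the left side of Eq. 5 above by $\mu^{\mathrm T}h$. Applying this to $h$ and $-h$ gives $\mu=\mu_*$.

By Eq. 3, $v(\cdot,Y)$ is Lipschitz with the nonrandom constant $K=\max_{(\mu,\lambda)\in V}\|\mu\|$. The ratio

$$\frac{v(x+h,Y)-v(x,Y)-\mu_*^{\mathrm T}h}{\|h\|}$$

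is therefore at most $2K$ in absolute value, and by Eq. 5 it tends to zero almost surely as $h\to0$. By bounded convergence its expectation tends to zero, which says that $\nabla_xEv(x,Y)$ exists and equals $E\mu_*$. □

This completes the proof. The rest of the paper concerns only the hypotheses.

### 2.2 Counterexamples to the Literal Statement

The first example shows that the slack columns are needed. Let

$$r=(3,1,1),\qquad x=(1,1,2),\qquad A=\begin{bmatrix}1&1&0\\1&0&1\\1&0&0\end{bmatrix},$$

and let the demands be independent and uniform on $[2,3]$, so that Condition 2 holds. The only representation of $x$ by columns of $A$ is $x=2A^1-A^2-A^3$, so the original Condition 1 holds too. For $z$ near $x$, every feasible $y$ has revenue

$$(y^1+y^2)+(y^1+y^3)+y^1\le z^1+z^2+\min\{z^1,z^2\}.$$

Equality is attained by taking $y^1=\min\{z^1,z^2\}$ and filling the first two legs with single-leg demand. So $Ev(z,Y)=z^1+z^2+\min\{z^1,z^2\}$ near $x$, and there is no gradient at $x$. Our Condition 1 excludes this example because $x=A^1+e^3$.

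The second example shows that continuous marginal distributions are not enough. Let

$$r=(1,1),\qquad x=1,\qquad A=\begin{bmatrix}1&1\end{bmatrix},$$

with $Y^1$ uniform on $[0,1]$ and $Y^2=1-Y^1$. Both versions of Condition 1 hold, as does the original Condition 2. However, $Ev(z,Y)=\min\{z,1\}$, which has a kink at $x$.

## 3. SOME COMMENTS ON THE CONDITIONS

Since the original statement needs repair, one may ask whether our proof is short because the repair assumes too much. Two results show that it is not.

### 3.1 An Exact Criterion

Apart from $x>0$, the proof uses Conditions 1 and 2 only to obtain two properties of the realized linear program:

(a) all optimal vertices have the same $\lambda$;

(b) for some solution $y$ of Eq. 1 at $z=x$, the columns appearing in Eq. 4 have rank $m$.

The next proposition shows that both properties are necessary. Its assumption $Y>0$ follows from the original Condition 2, and $x>0$ is needed for $v$ to be defined on a neighborhood of $x$. The argument of Section 2.1 therefore covers every instance in which the original hypotheses and conclusion both hold.

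PROPOSITION 1. *Suppose $x>0$ and $Y>0$ almost surely. Then $\nabla_xEv(x,Y)$ exists if and only if* (a) *and* (b) *hold almost surely, and in that case all the conclusions of Theorem 1 hold.*

*Proof.* Section 2.1 derives the conclusions of Theorem 1 from (a) and (b). Conversely, suppose the gradient exists. If $(\mu_1,\lambda_1)$ and $(\mu_2,\lambda_2)$ are optimal, then for any $d\in R^m$ and any $t>0$ with $x\pm td\ge0$, Eq. 3 gives

$$\frac{2v(x,Y)-v(x+td,Y)-v(x-td,Y)}{t}\ \ge\ (\mu_1-\mu_2)^{\mathrm T}d. \tag{6}$$

Taking the two points equal shows that the left side is nonnegative for every $Y$. By differentiability, its expectation tends to zero as $t\downarrow0$.

Fix two vertices with $\mu_1\ne\mu_2$ and put $d=\mu_1-\mu_2$. By Eq. 6, that expectation is at least $\|d\|^2$ times the probability that both vertices are optimal. This probability is therefore zero, and almost surely all optimal vertices have the same $\mu$. Since $Y>0$, optimality forces $\lambda^j=\max\{0,r^j-\mu^{\mathrm T}A^j\}$. Hence the optimal vertex is unique, which gives (a) and Eq. 5.

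For such a $Y$ and small $t>0$, choose optimal allocations and slacks for the $2m$ capacities $x\pm te^i$, and let $(y,s)$ be their average. It is feasible at $x$, and it is optimal by Eq. 5. A component of $(y,s)$ is positive whenever it is positive in one of the $2m$ solutions. The span of the columns in Eq. 4 thus contains every $x\pm te^i$, and hence every $e^i$. This is (b). □

### 3.2 Sharpness of the Rank Condition

Like the original conditions, ours make no reference to the fares. Among conditions on $A$ and $x$ alone, Condition 1 cannot be weakened.

PROPOSITION 2. *Suppose $x>0$ violates Condition 1, and let the demands be independent and exponentially distributed. Then there are positive fares for which $\nabla_xEv(x,Y)$ does not exist.*

*Proof.* Consider the representations $x=Ay+s$ with $y,s\ge0$ in which the columns with positive coefficients have rank less than $m$. Choose one with as few positive slacks as possible, and let $T=\{i:s^i=0\}$. Every itinerary $j$ uses a leg in $T$. Otherwise $A^j$ would lie in the span of $\{e^i:i\notin T\}$, and we could raise $y^j$ until another slack vanished, without increasing the rank.

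Let $\mu$ be the indicator vector of $T$, so that $\mu^{\mathrm T}A^j\ge1$ for all $j$. Set $r^j=\mu^{\mathrm T}A^j$ if $y^j>0$, and $r^j=1/2$ otherwise. Choose $d\ne0$ orthogonal to the columns with positive coefficients. Then $d$ vanishes outside $T$, and $d^{\mathrm T}x=0$.

For small $\epsilon>0$, both points $(\mu\pm\epsilon d,0)$ lie in $D$ and have objective value $\mu^{\mathrm T}x=\mu^{\mathrm T}Ay=r^{\mathrm T}y$. On the event $Y\ge y$, which has positive probability, $y$ is feasible and so both points are optimal. The dual price is thus not almost surely unique, and by Proposition 1 the gradient does not exist. □

## 4. CONCLUSIONS

Under Conditions 1 and 2, the unbiasedness of the RLP estimator has a simple explanation. Continuity of demand fixes the demand prices, and the rank condition then fixes the bid prices. Because the dual has finitely many vertices, the sample revenue is locally affine and uniformly Lipschitz, so its gradient can be averaged. In applications, the original conditions need extra care when some leg has no single-leg itinerary, or when demands are dependent and have no joint density.
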